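# The Complexity of Global Optimization with Non-Local Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work determines how many gradient evaluations are needed to globally minimize a convex quadratic plus a disturbance whose gradients lie in an unknown rotation of a symmetric convex set. For every such set the answer is $\exp(\Theta(D))$, up to a cost for the conditioning of the quadratic. Here $D$ is an explicit Gaussian measure of the size of the set, in which the ambient dimension does not appear. One simple non-local method attains the bound for all sets simultaneously. In dimension $n$, methods that use only function values need $\Omega(n)$ evaluations, and methods that stay near the search region need $\exp(\Omega(n))$. For Rastrigin-type disturbances with arbitrarily many unknown frequencies, and for all mixtures of Lipschitz ridge functions, a sharper dimension-free bound is proved and shown to be optimal for the class of mixtures.

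## 1 Introduction

This work studies $\min_{x\in\mathbb R^n}f(x)$ for $f=r+g$, where $r$ is an unknown convex quadratic and $g$ is an unknown disturbance that may create any number of local minima. For this model, Müller [1] proposed to take search directions from a quadratic fitted to gradients at widely spread points. He showed that the fit identifies the Hessian of $r$ if $\nabla g$ is bounded, estimated its residual if $g$ is a sum of cosines, and reported successful experiments. The underlying question remained open. When do non-local gradients lead to the global minimum of $f$ itself, at what cost, and could local gradients or function values do the same?

The question is answered here for every symmetric convex constraint of unknown orientation on the range of $\nabla g$. Let $\|\nabla g\|\le M$, let a global minimizer have norm at most $R$, and let $\varepsilon$ be the target accuracy. Two cases illustrate the results, with the cost for the conditioning of $r$ omitted.

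- If $g(x)=h(Ax)$ with an unknown matrix $A$ and an unknown $1$-Lipschitz function $h$, then $\det(I+(R/\varepsilon)^2A^TA)^{\Theta(1)}$ evaluations are necessary and sufficient.
- If $g(x)=\sum_j a_j\cos(\langle s_j,x\rangle+\psi_j)$ and $\sum_j|a_j|\|s_j\|\le M$, then $\exp(O(MR/\varepsilon))$ gradients suffice, for every dimension and every number of terms.

The general bound is attained by Algorithm 1. It draws a random *anchor* $y$, usually far outside the search region, and samples gradients on the line through the iterate and the anchor. Its direction $v_t$ is the gradient at $x_t$ of every quadratic that fits the two sampled gradients. It is thus an instance of the principle of [1], with a new sampling distribution.

---

**Algorithm 1.** Anchored non-local gradient method

**Input:** $f$ and $\nabla f$; radius $R$; accuracy $\varepsilon$; bounds $M\ge\|\nabla g\|$ and $L\ge\|\nabla^2r\|$; number of rounds $J$.

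**Initialize:** $G:=2M+2LR$, $\;k:=\lceil(8GR/\varepsilon)^2\rceil$, $\;\alpha:=R/(G\sqrt k)$, $\;\theta:=\varepsilon/(32MR)$.

1. Sample $j\in\{1,2,\dots\}$ with probability $1/(j(j+1))$, and sample $z\sim\mathcal N(0,I_n)$.
2. Set $y:=Rz/\sqrt j$ and $x_0:=0$.
3. For $t=0,\dots,k-1$, sample $s_t\sim\mathrm{Unif}[0,1]$, set $p_t:=s_t(y-x_t)$ and
$$v_t:=(1-\theta)\nabla f(x_t+p_t)+\theta\,\nabla f\big(x_t-\tfrac{1-\theta}{\theta}p_t\big),$$
and let $x_{t+1}$ be the projection of $x_t-\alpha v_t$ onto $\{\|x\|\le R\}$.
4. Run lines 1–3 independently $J$ times, and return the iterate with the smallest value of $f$.

---

**Related Work.** For general Lipschitz functions the complexity is $(MR/\varepsilon)^{\Theta(n)}$, and the lower bound is proved by hiding a bump [2]. The same device is used below. Functions that are constant along a subspace of small codimension can be minimized by random embeddings [3, 4], or by learning the subspace from gradients [5, 6]. The sample bound of [5] requires exactly low rank and depends on the smallest positive eigenvalue of the second moment matrix of the gradients. Neither a rank nor an eigenvalue condition is needed here.

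The Gaussian width of a set of gradients was introduced as a complexity measure in large deviation theory by Eldan [7]. The exponent $D$ resembles the concentration function of [8], and its comparison with packing numbers follows a classical argument, see [9].

Cosine mixtures of the above type are Barron functions [10]. From samples inside the domain, even one ridge function cannot be recovered uniformly without the curse of dimensionality [11, 12], because it can hide in a spherical cap. That idea also underlies Theorem 7(i). For Barron functions, the optimal uniform error from $N$ such samples has order $N^{-1/n}$ for fixed $n$ [13]. Theorem 9 obtains the error $O(MR/\log N)$ uniformly in $n$ by sampling outside the domain. Gradients of Gaussian averages have been used for dimension-free testing of low-dimensional structure in [14].

The average of a gradient over a segment is known as a discrete gradient [15] and as an integrated gradient [16]. It has served as a heuristic descent direction [17] and, with weights, for submodular maximization [18]. The regret estimates used below are standard [19, 20].

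**Outline.** Theorem 1 states the complexity, and Lemma 2 describes the exponent geometrically. Lemma 3 is the inequality behind Algorithm 1. The upper bounds are Theorem 4 and Corollary 5, and the lower bound is Theorem 6. Theorem 7 shows that non-locality, gradients, and randomness are each necessary. Lemma 8 and Theorem 9 treat the Rastrigin model. Section 3 gives examples and a bound on the running time, and Section 4 discusses the results.

## 2 Analysis

Throughout, $\|\cdot\|$ is the Euclidean norm, $B_R$ is the closed centered ball of radius $R$, and $z\sim\mathcal N(0,I_n)$. The letters $c,C$ denote positive absolute constants that may change from line to line. Let $T\subset\mathbb R^n$ be compact and convex with $T=-T$, and set
$$\|x\|_T:=\max_{v\in T}\langle v,x\rangle,\qquad w(T):=\mathbb E\|z\|_T,\qquad M:=\max_{v\in T}\|v\|>0 .$$

The class $\mathcal F(T,R,L)$ consists of all $f=r+g$ such that

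- $r(x)=\frac12\langle x,Hx\rangle+\langle b,x\rangle$ with $0\preceq H\preceq LI$, where $L=\infty$ is allowed;
- $g\in C^1(\mathbb R^n)$ and $\nabla g(\mathbb R^n)\subset UT$ for some orthogonal matrix $U$;
- $f$ attains its minimum $f^*$ over $\mathbb R^n$ at a point $x^*\in B_R$.

An *evaluation* returns $f$ and $\nabla f$ at one point. An algorithm may be adaptive and randomized. It *solves* a class if, for every member, it returns a point $x$ with $f(x)\le f^*+\varepsilon$ with probability at least $1/2$. Such a point is called an $\varepsilon$-minimizer. Set
$$\eta:=\varepsilon/R,\qquad K:=MR/\varepsilon,$$
and assume throughout that $K\ge10$ and $L\ge8\varepsilon/R^2$. The complexity exponent is
$$D(\eta):=\inf_{\lambda>0}\Big\{\lambda^2-\log\Pr\big(\|z\|_T\le\lambda\eta\big)\Big\}.$$
It is unchanged if $T$ is rotated or embedded in a space of larger dimension.

**Theorem 1 (Complexity).** *Let $N$ be the least number of evaluations with which $\mathcal F(T,R,L)$ can be solved, and let $D=D(\varepsilon/R)$. Then*
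$$c\,e^{cD}-1\;\le\;N\;\le\;\min\Big\{(1+LR/M)^2e^{CD},\;\;n+e^{CD}\Big\}.$$

*Remark.* The algorithms for the upper bound use $T$ only through $M$ and the number of rounds. The lower bound holds even if $T$ and $r$ are known. If $H\succeq\mu I$ and the origin minimizes $r$, one may take $R=M/\mu$, so that $LR/M$ is the condition number $L/\mu$.

The theorem follows from Theorem 4, Corollary 5, and Theorem 6. To describe $D$, let $P(\eta)$ be the largest cardinality of a subset of $B_1$ whose pairwise $\|\cdot\|_T$-distances exceed $\eta$, and let
$$W(\eta):=w(T\cap B_\eta)^2/\eta^2 .$$

Three standard facts are used. For a closed symmetric convex set $A$ and $v\in\mathbb R^n$,
$$e^{-\|v\|^2/2}\Pr(z\in A)\le\Pr(z-v\in A)\le\Pr(z\in A).\tag{1}$$
The left inequality follows by symmetrizing the shifted density, and the right one is Anderson's inequality [21]. For a $1$-Lipschitz function $F$, a uniform point $\vartheta$ of the unit sphere, and $t\ge0$, one has [22]
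$$\Pr\big(F(z)\le\mathbb EF(z)-t\big)\le e^{-t^2/2},\qquad\Pr\big(F(\vartheta)\le\mathbb EF(\vartheta)-t\big)\le2e^{-cnt^2}.\tag{2}$$
Finally, $\Pr(\vartheta_1\ge t)\le e^{-nt^2/2}$ [23].

**Lemma 2 (Properties of the exponent).** *For all $\eta>0$ and $a\ge1$:*

*(i) $D(\eta/a)\le a^2D(\eta)$.*

*(ii) $D(\eta)\ge\log(M/\eta)$.*

*(iii) $\max\{\frac13W(\eta),\frac14\log P(\eta)\}\le D(\eta)\le16W(\eta)+\log(2P(\eta))$.*

*Remark.* Since $K\ge10$ implies $P(\eta)\ge2$, the exponent in Theorem 1 has the order of $W(\eta)+\log P(\eta)$. The second term corresponds to a grid search with known $U$. The first is the price of not knowing $U$.

*Proof.* *i.* Replace $\lambda$ by $a\lambda$ in the definition.

*ii.* As $T$ contains a vector of norm $M$,
$$\Pr(\|z\|_T\le\lambda\eta)\le\Pr(M|z_1|\le\lambda\eta)\le\lambda\eta/M .$$
The claim follows from $\lambda^2\ge\log\lambda$.

*iii.* Let $S:=T\cap B_\eta$, and let $u_1,\dots,u_P\in B_1$ realize $P=P(\eta)$. The function $\|\cdot\|_S$ is $\eta$-Lipschitz, is at most $\|\cdot\|_T$, and has Gaussian mean $\eta\sqrt W$. By (2),
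$$D(\eta)\ge\inf_\lambda\big\{\lambda^2+\tfrac12(\sqrt W-\lambda)_+^2\big\}=W/3 .$$
The $P$ events $\{\|z/\lambda-u_i\|_T\le\eta/2\}$ are disjoint. By (1), each has probability at least $e^{-\lambda^2/2}\Pr(\|z\|_T\le\lambda\eta/2)$. Hence $\log P\le D(\eta/2)\le4D(\eta)$.

For the upper bound let $\lambda:=2\sqrt W$. Markov's inequality gives $\Pr(\|z/\lambda\|_S\le\eta)\ge1/2$. The support function of the intersection $S$ is
$$\|x\|_S=\min_u\big\{\|x-u\|_T+\eta\|u\|\big\}.$$
So $\|x\|_S\le\eta$ implies $\|x-u\|_T\le\eta$ for some $u\in B_1$. By maximality of the packing, it then implies $\|x-u_i\|_T\le2\eta$ for some $i$. Therefore $\Pr(\|z/\lambda-u_i\|_T\le2\eta)\ge1/(2P)$ for at least one $i$. By (1), $\Pr(\|z\|_T\le2\lambda\eta)\ge1/(2P)$, and thus $D(\eta)\le4\lambda^2+\log(2P)$. ∎

The next lemma shows that the gradient averaged towards an anchor acts as a subgradient. Its error depends on the comparison point $u$, but not on the current point $x$.

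**Lemma 3 (Anchor inequality).** *Let $\nabla g\in T$ on a convex set containing $x$, $y$, and $u$. Then $\tau:=\int_0^1\nabla g(x+s(y-x))\,ds$ satisfies*
$$g(x)-g(u)\le\langle\tau,x-u\rangle+2\|u-y\|_T .$$

*Proof.* Since $g(x)-g(y)=\langle\tau,x-y\rangle$, one has
$$g(x)-g(u)=\langle\tau,x-u\rangle+\langle\tau,u-y\rangle+\big(g(y)-g(u)\big).$$
Averages of $\nabla g$ over segments lie in $T$. So each of the last two terms is at most $\|u-y\|_T$. ∎

It therefore suffices that the anchor is close to $x^*$ in the unknown seminorm, however large their Euclidean distance is.

**Theorem 4 (Global convergence).** *For every $f\in\mathcal F(T,R,L)$, each round of Algorithm 1 visits an $\varepsilon$-minimizer with probability at least $e^{-64D(\eta)}/18$. Consequently, $N\le(1+LR/M)^2e^{CD(\eta)}$.*

*Remark.* The first assertion uses $M$ only as an upper bound on the radius of $T$.

*Proof.* Replace $T$ by $UT$, which does not change $D$.

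*i. Progress for a fixed anchor.* The two sample points of line 3 have weighted mean $x_t$, and $\nabla r$ is affine. Hence
$$v_t=\nabla r(x_t)+\nabla g(x_t+p_t)+e_t,\qquad\|e_t\|\le2\theta M .$$
From $\nabla r(x^*)=-\nabla g(x^*)$ one gets $\|\nabla r(x_t)\|\le M+2LR$. Also $v_t-\nabla r(x_t)\in T$, so $\|v_t\|\le G$. The projection is nonexpansive, which gives
$$2\alpha\langle v_t,x_t-x^*\rangle\le\|x_t-x^*\|^2-\|x_{t+1}-x^*\|^2+\alpha^2G^2 .$$
Summation yields
$$\frac1k\sum_{t<k}\langle v_t,x_t-x^*\rangle\le\frac{GR}{\sqrt k}\le\frac\varepsilon8 .$$
Given $y$ and the past, the mean of $\nabla g(x_t+p_t)$ is the vector $\tau$ of Lemma 3 for $x=x_t$. Further, $|\langle e_t,x_t-x^*\rangle|\le4\theta MR=\varepsilon/8$. Convexity of $r$ and Lemma 3 with $u=x^*$ give
$$\mathbb E\Big[\frac1k\sum_{t<k}f(x_t)-f^*\,\Big|\,y\Big]\le\frac\varepsilon4+2\|x^*-y\|_T .\tag{3}$$
Call $y$ *good* if $\|x^*-y\|_T\le\varepsilon/8$. For a good anchor, Markov's inequality shows that some iterate is an $\varepsilon$-minimizer with probability at least $1/2$.

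*ii. Probability of a good anchor.* Fix $\lambda>0$ and consider the outcome $j=\lceil\lambda^2\rceil$ of line 1. By (1) and $j(j+1)\le3e^{j/2}$,
$$\Pr(y\text{ is good})\ge\frac{e^{-j/2}}{j(j+1)}\Pr\big(\|z\|_T\le\sqrt j\,\eta/8\big)\ge\frac{e^{-\lambda^2}}9\Pr\big(\|z\|_T\le\lambda\eta/8\big).$$
The supremum over $\lambda$ is $e^{-D(\eta/8)}/9\ge e^{-64D(\eta)}/9$.

*iii. Cost.* With $J=\lceil18e^{64D(\eta)}\rceil$ the failure probability is at most $1/e$. The algorithm needs $3Jk$ evaluations. Here $k\le257K^2(1+LR/M)^2$, and $10\le K\le e^{D(\eta)}$ by Lemma 2(ii). ∎

The dependence on $L$ is removed by first fitting the Hessian at a large scale, as in the consistency theorem of [1].

**Corollary 5 (Arbitrary conditioning).** *One has $N\le n+e^{CD(\eta)}$, also for $L=\infty$.*

*Proof.* Again replace $T$ by $UT$.

*i. The Hessian.* Draw all $J$ anchors, and choose $\rho\ge R$ such that $B_\rho$ contains them. Let $\mathbf e_i$ be the coordinate vectors and let $a>0$. The vector $(\nabla f(a\mathbf e_i)-\nabla f(0))/a$ differs from $H\mathbf e_i$ by at most $2M/a$. Let $\hat H$ be the Frobenius projection of the matrix with these columns onto the positive semidefinite cone. This costs $n+1$ evaluations, and
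$$\|\hat H-H\|_{\mathrm F}\le2M\sqrt n/a .\tag{4}$$
Put $\hat r(x):=\frac12\langle x,\hat Hx\rangle+\langle b,x\rangle$ and $\hat g:=f-\hat r$. By (4), $a$ can be chosen such that
$$\nabla\hat g(B_\rho)\subset T':=T+B_{\varepsilon/(32\rho)}\subset B_{2M}.$$

*ii. The step.* Let $k:=\lceil(32K)^2\rceil$ and $\alpha:=R/(4M\sqrt k)$. With $\gamma_t:=\nabla\hat g(x_t+p_t)$, replace the update of line 3 by
$$x_{t+1}:=\operatorname*{argmin}_{x\in B_R}\Big\{\hat r(x)+\langle\gamma_t,x\rangle+\frac{\|x-x_t\|^2}{2\alpha}\Big\}.$$
This does not require $b$, because $b+\gamma_t=\nabla f(x_t+p_t)-\hat H(x_t+p_t)$. Write $\Delta_t:=\|x_{t+1}-x_t\|$. Strong convexity of the minimized function gives
$$\hat r(x_{t+1})-\hat r(x^*)+\langle\gamma_t,x_{t+1}-x^*\rangle\le\frac{\|x_t-x^*\|^2-\|x_{t+1}-x^*\|^2-\Delta_t^2}{2\alpha}.$$

*iii. Progress.* Let $\tau_t$ be the conditional mean of $\gamma_t$ given $y$ and the past. By Lemma 3,
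$$\hat g(x_{t+1})-\hat g(x^*)\le2M\Delta_t+\langle\tau_t,x_t-x^*\rangle+2\|x^*-y\|_{T'} .$$
In expectation, $\tau_t$ may be replaced by $\gamma_t$, and
$$\langle\gamma_t,x_t-x^*\rangle\le\langle\gamma_t,x_{t+1}-x^*\rangle+2M\Delta_t .$$
Add these inequalities and use $4M\Delta_t-\Delta_t^2/(2\alpha)\le8\alpha M^2$. The result is
$$\mathbb E\Big[\frac1k\sum_{t=1}^kf(x_t)-f^*\,\Big|\,y\Big]\le\frac{4MR}{\sqrt k}+2\|x^*-y\|_{T'}\le\frac\varepsilon4+2\|x^*-y\|_T .$$
This is the bound (3). The proof of Theorem 4 now applies, with $k$ independent of $L$. ∎

**Theorem 6 (Lower bound).** *One has $N+1\ge ce^{cD(\eta)}$. This holds even if $r$ is known and each evaluation returns all derivatives of $f$.*

*Proof.* *i. Hidden wells.* Let $u\in B_R$, and let $T'$ be a compact symmetric convex subset of a rotation of $T$. Let $g$ be the convolution of
$$x\mapsto-\min\big\{3\varepsilon,\,(4\varepsilon-\|x-u\|_{T'})_+\big\}$$
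with a smooth probability density supported in $B_{\varepsilon/M}$. Then $g$ is smooth, $\min g=g(u)=-3\varepsilon$, and $g$ vanishes outside the closed set
$$\Sigma:=\{x:\|x-u\|_{T'}\le5\varepsilon\}.$$
Since $|g(x)-g(x')|\le\|x-x'\|_{T'}$, all gradients of $g$ lie in $T'$.

Let $r_0(x):=\varepsilon\|x\|^2/R^2$ and $f:=r_0+g$. One has $f(x)>f(u)$ for $\|x\|>R$, so $f\in\mathcal F(T,R,L)$. As $f^*\le-2\varepsilon$, every $\varepsilon$-minimizer lies in $\Sigma\cap B_{2R}$.

Now choose the well at random, such that $\Pr(y\in\Sigma)\le p$ for every point $y$ that may be evaluated or lies in $B_{2R}$. Fix the randomness of the algorithm and run it on $r_0$. Unless one of its $N$ evaluation points lies in $\Sigma$, the run on $f$ is identical. In that case it succeeds only if its output lies in $\Sigma\cap B_{2R}$. A union bound gives
$$(N+1)p\ge1/2.\tag{5}$$

*ii. Random location.* Take $T'=T$, and let $u/R$ be uniform on a set realizing $P(10\eta)$. The possible sets $\Sigma$ are disjoint. So (5) holds with $p=1/P(10\eta)$.

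*iii. Random orientation.* Let $S:=T\cap B_{10\eta}$ and $W:=W(10\eta)$. As $K\ge10$, there is a unit vector $\mathbf e$ with $10\eta\mathbf e\in S$. Take $T'=US$ and $u=RU\mathbf e$ for a uniformly random orthogonal $U$. Then $0\notin\Sigma$. For $y\ne0$, the vector $\vartheta:=U^Ty/\|y\|$ is uniform on the sphere, and $y\in\Sigma$ implies both
$$\|y\|\langle\vartheta,\mathbf e\rangle\ge R/2\qquad\text{and}\qquad\|y\|\,\|\vartheta\|_S\le15\varepsilon .\tag{6}$$
The first condition shows
$$\Pr(y\in\Sigma)\le\exp\big(-nR^2/(8\|y\|^2)\big).\tag{7}$$
If $\|y\|\le3R\sqrt{n/W}$, this is at most $e^{-W/72}$.

Otherwise, the second condition requires $\|\vartheta\|_S\le5\eta\sqrt{W/n}$. The function $\|\cdot\|_S$ is $10\eta$-Lipschitz, and
$$\mathbb E\|\vartheta\|_S=w(S)/\mathbb E\|z\|\ge10\eta\sqrt{W/n}.$$
By (2), the condition has probability at most $2e^{-cW}$. Thus (5) holds with $p=2e^{-cW}$.

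*iv. Conclusion.* Steps ii and iii give $4(N+1)\ge\max\{P(10\eta),e^{cW(10\eta)}\}$. By Lemma 2,
$$D(\eta)\le100\big(16W(10\eta)+\log(2P(10\eta))\big),$$
which proves the claim. ∎

This completes the proof of Theorem 1. The next result shows that independence of the dimension is lost if any of the three features of Algorithm 1 is removed, even when $T$ is a segment.

**Theorem 7 (Non-locality, gradients, and randomness are necessary).** *Suppose an algorithm solves $\mathcal F(T,R,L)$ with $N$ evaluations.*

*(i) If it evaluates only in $B_\rho$, where $\rho\ge2R$, then $N+1\ge\frac12\exp(nR^2/(8\rho^2))$. Conversely, if $H$ is known, then $\exp\big(C(D(\eta)+nR^2/\rho^2)\big)$ evaluations in $B_\rho$ suffice.*

*(ii) If it uses only function values, then $N+1\ge3n/8$.*

*(iii) If it is deterministic, then $N+1\ge n$.*

*Remark.* All three lower bounds hold with known $r$. For known $H$, the exponent under the constraint in (i) therefore has the order of $D+nR^2/\rho^2$. The optimal exponent is reached at a sampling radius of order $R(1+\sqrt{n/D})$.

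*Proof.* *i.* The lower bound follows from (5) and (7). For the upper bound, use the step of Corollary 5 with $\hat H=H$. It evaluates only in the convex hull of $B_R$ and the anchor.

Let $\lambda$ attain the infimum in $D(\eta/8)$ up to $1$, and put $\lambda':=\max\{\lambda,4R\sqrt n/\rho\}$. Draw $y=Rz/\lambda'$, and skip the round if $y\notin B_\rho$. By (1), the probability that $y$ is good and $\|y-x^*\|\le\rho/2$ is at least
$$e^{-\lambda'^2/2}\Pr\big(\|z\|_T\le\lambda\eta/8,\ \|z\|\le2\sqrt n\big).$$
The two events are positively correlated, since the conditional probability of the first given $\|z\|$ is nonincreasing in $\|z\|$. The second has probability at least $3/4$. So a round succeeds with probability at least $c\exp(-64D(\eta)-8nR^2/\rho^2)$.

*ii.* Assume $N+1\le n$. Let $u$ be uniform on the sphere of radius $R$, and let
$$f(x):=4\varepsilon\big(\|x\|^2-2\langle u,x\rangle\big)/R^2 .$$
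The linear term has a gradient of norm $8\eta\le M$, so it is an admissible disturbance. The $\varepsilon$-minimizers are the points within $R/2$ of $u$.

Fix the randomness of the algorithm. Orthonormalize its evaluation points and its output in order, adding an arbitrary new direction in case of linear dependence. Each of the $N+1$ vectors is determined by the inner products of $u$ with the preceding ones. By rotation invariance, the projection of $u$ onto their span has expected squared norm $(N+1)R^2/n$. Success requires this squared norm to be at least $3R^2/4$. Markov's inequality gives $1/2\le4(N+1)/(3n)$.

*iii.* Suppose $N+1<n$. In step iii of the proof of Theorem 6, choose $U\mathbf e$ orthogonal to the evaluation points and the output of the run on $r_0$. By (6), none of these points lies in $\Sigma$, so the algorithm fails. ∎

The second model of [1] is a disturbance composed of cosines. More generally, call $g$ an *$M$-ridge mixture* if
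$$g(x)=g(0)+\int\varphi_\omega(\langle a_\omega,x\rangle)\,\pi(d\omega),$$
where $\pi$ is a probability measure, $\|a_\omega\|=1$, and the profiles $\varphi_\omega\in C^1(\mathbb R)$ satisfy $\varphi_\omega(0)=0$ and $|\varphi'_\omega|\le M$. All data are measurable in $\omega$. Sums and integrals of cosines with $\sum_j|a_j|\|s_j\|\le M$ belong to this class. So do two-layer networks of any width with a $1$-Lipschitz $C^1$ activation and the same bound on their weights.

The gradients of such a function lie in the set $T\subset B_M$ defined by $\|x\|_T=M\int|\langle a_\omega,x\rangle|\,\pi(d\omega)$, and $w(T)\le M$. For every $T$, Markov's inequality gives
$$D(\eta)\le4w(T)^2/\eta^2+\log2.\tag{8}$$
So Algorithm 1 needs $\exp(O(K^2))$ rounds. Theorem 9 reduces the exponent to $O(K)$. It relies on the following lemma on the Gaussian average $g_\sigma(x):=\mathbb Eg(x+\sigma z)$.

**Lemma 8 (Uniform recovery of a Gaussian average).** *Let $g\in C^1(\mathbb R^n)$ with $\|\nabla g\|\le M$. Let $\sigma>0$, $\delta,\beta\in(0,1)$, and $\Gamma:=e^{R^2/\sigma^2}$. From the gradients of $g$ at $(2\Gamma/(\delta\beta))^C$ independent $\mathcal N(0,\sigma^2I_n)$ points, one can compute a function that, with probability at least $1-\beta$, is within $\delta MR$ of $g_\sigma-g_\sigma(0)$ on all of $B_R$.*

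*Proof.* By scaling, let $M=R=1$. Let $Y\sim\mathcal N(0,\sigma^2I_n)$ and
$$E_x(Y):=\exp\big((\langle x,Y\rangle-\|x\|^2/2)/\sigma^2\big).$$
For $x\in B_1$, a change of measure gives
$$\nabla g_\sigma(x)=\mathbb E[E_x(Y)\nabla g(Y)],\qquad\mathbb E[E_x(Y)^2]\le\Gamma.\tag{9}$$

*i. Reduction to a subspace.* Sample $k:=\lceil162\Gamma^2/(\beta\delta^4)\rceil$ gradients, and let $V$ be their span. Let $Q:=\mathbb E[\nabla g(Y)\nabla g(Y)^T]$, and let $\hat Q$ be its empirical version. Since $\mathbb E\|Q-\hat Q\|_{\mathrm F}^2\le1/k$, one has $\|Q-\hat Q\|_{\mathrm F}\le\delta^2/(9\Gamma)$ with probability at least $1-\beta/2$.

A unit vector $v\perp V$ satisfies $\hat Qv=0$. On the preceding event, (9) and the Cauchy–Schwarz inequality therefore give
$$|\langle v,\nabla g_\sigma(x)\rangle|\le(\Gamma\,v^TQv)^{1/2}\le\delta/3\qquad\text{for all }x\in B_1 .$$
Thus projecting a point of $B_1$ onto $V$ changes $g_\sigma$ by at most $\delta/3$.

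*ii. Estimation on the subspace.* Take a $(\delta/3)$-net of $V\cap B_1$ with at most $(9/\delta)^k$ points. For a net point $x$, the variable
$$\langle\nabla g(Y),x\rangle\int_0^1E_{sx}(Y)\,ds$$
has mean $g_\sigma(x)-g_\sigma(0)$ and second moment at most $\Gamma$, by (9). For $\beta'\le1/2$, the median-of-means estimator reaches accuracy $\delta/3$ with failure probability $\beta'$ from $C\Gamma\delta^{-2}\log(1/\beta')$ samples [24]. Take $\beta':=(\beta/2)(\delta/9)^k$, and use one fresh sample for all net points. With probability at least $1-\beta/2$, all estimates are accurate.

Assign to each $x\in B_1$ the estimate at a net point nearest to its projection onto $V$. As $g_\sigma$ is $1$-Lipschitz, the total error is at most $\delta$. ∎

**Theorem 9 (Complexity of the Rastrigin model).** *Let $g$ range over the $M$-ridge mixtures, and let $K=MR/\varepsilon\ge10$.*

*(i) From $e^{CK}$ gradients of $g$ at non-adaptive Gaussian points, one can recover $g-g(0)$ uniformly on $B_R$ to accuracy $\varepsilon/3$, with probability at least $3/4$.*

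*(ii) Consider all $f=r+g$ with $r$ a convex quadratic and a global minimizer in $B_R$. This class can be solved with $n+e^{CK}$ gradients of $f$.*

*(iii) Solving this class requires $N+1\ge ce^{c\min\{K,n\}}$, even with known $r$. If all evaluations lie in $B_\rho$, where $\rho\ge2R$, it also requires $N+1\ge\frac12\exp(nR^2/(8\rho^2))$.*

*Proof.* *i. Recovery.* The idea is to combine wide Gaussian averages so that they approximate $g$ as well as a narrow one does. Let $\ell:=\lceil K\rceil$, and define the Bernstein polynomial
$$q(\zeta):=\sum_{i=\ell+1}^{2\ell}\Big(\frac i\ell-1\Big)\binom{2\ell}{i}\zeta^i(1-\zeta)^{2\ell-i}=:\sum_{j=\ell+1}^{2\ell}c_j\zeta^j .$$
Expansion shows $\sum_j|c_j|\le9^\ell$. Further, $q(0)=0$ and $q(1)=1$. On $[0,1]$, the derivative $q'$ is an average of difference quotients of $(2\zeta-1)_+$, so $0\le q'\le2$. It is claimed that, with an absolute constant $C_0$,
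$$\sup_{x\in\mathbb R^n}\Big|\sum_jc_j\,g_{h\sqrt j}(x)-g(x)\Big|\le C_0Mh\qquad\text{for all }h>0 .\tag{10}$$

Gaussian averaging acts on each profile by one-dimensional convolution. By scaling, it thus suffices to treat one profile $\varphi$ and $h=1$. Let $\kappa:=\sum_jc_j\mathcal N(0,j)$, a signed measure of total mass one, and let
$$\Psi(t):=\kappa((-\infty,t])-\mathbf 1_{t\ge0}.$$
The function $\Psi$ has Gaussian tails, and $\kappa*\varphi-\varphi=\Psi*\varphi'$. Its Fourier transform is $\hat\Psi(s)=(q(e^{-s^2/2})-1)/(\mathrm is)$. The bounds on $q$ give
$$|\hat\Psi(s)|\le\min\{|s|,|s|^{-1}\},\qquad|\hat\Psi'(s)|\le2e^{-s^2/2}+\min\{1,s^{-2}\}.$$
By the Cauchy–Schwarz inequality and Plancherel's theorem,
$$\|\Psi\|_{L^1}\le\sqrt\pi\,\big\|\sqrt{1+t^2}\,\Psi\big\|_{L^2}\le C_0 .$$
This proves (10).

Choose $h:=\varepsilon/(24C_0M)$. Each of the $\ell$ scales $\sigma=h\sqrt j$ satisfies $R^2/\sigma^2\le(24C_0K)^2/\ell\le CK$. Apply Lemma 8 to each scale, with $\delta:=9^{-\ell}/(4K)$ and $\beta:=1/(4\ell)$. This uses $e^{CK}$ gradients. The combination of the estimates with weights $c_j$ has error at most
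$$2C_0Mh+9^\ell\delta MR=\varepsilon/3 .$$

*ii. Unknown quadratic.* Write
$$f(x)=f(0)+\langle\nabla f(0),x\rangle+\tfrac12\langle x,Hx\rangle+\tilde g(x).$$
Then $\tilde g(x)=g(x)-g(0)-\langle\nabla g(0),x\rangle$ is a $2M$-ridge mixture. Consider the procedure of step i with $3M$ in place of $M$. Fix $\rho\ge R$ such that all its sample points lie in $B_\rho$ with probability at least $3/4$. Let $\chi$ be smooth, compactly supported, and equal to one near $B_\rho$. With $\hat H$ from (4), define
$$\hat g(x):=\tilde g(x)+\tfrac12\chi(x)\langle x,(H-\hat H)x\rangle .$$
On $B_\rho$, the gradient $\nabla\hat g(x)=\nabla f(x)-\nabla f(0)-\hat Hx$ is available exactly.

By the choice of $a$ in (4), $\hat g$ is $3M$-Lipschitz and $\sup|\hat g-\tilde g|$ is as small as desired. Lemma 8 applies to $\hat g$, and the Gaussian averages of $\hat g$ are equally close to those of $\tilde g$. With probability at least $1/2$, step i therefore yields $f-f(0)$ on $B_R$ to accuracy $2\varepsilon/5$. Any $(\varepsilon/5)$-minimizer of this approximation over $B_R$ is an $\varepsilon$-minimizer of $f$.

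*iii. Lower bounds.* Fix a smooth even function $\psi_1$ supported in $[-1/2,1/2]$ with $\|\psi_1\|_{L^2}=1$, and let $C_1:=\|\psi_1'\|_{L^2}$. Put $d:=\min\{n,\lfloor K/(12C_1)\rfloor\}$. One may assume $d\ge1$, as the first bound is otherwise trivial.

Let $\psi$ be the $L^2$-normalization of $\prod_{i\le d}\psi_1(4\sqrt d\,x_i/R)$ on $\mathbb R^d$. It is supported in $B_{R/8}$, and $\|\nabla\psi\|_{L^2}=4C_1d/R$. The measure $\nu(ds):=(2\pi)^{-d}|\hat\psi(s)|^2ds$ is a probability measure with
$$(\psi*\psi)(x)=\int\cos\langle s,x\rangle\,\nu(ds),\qquad\int\|s\|\,\nu(ds)\le4C_1d/R .$$
Let $\Pi$ be the projection onto the first $d$ coordinates. For $u\in\mathbb R^d\cap B_R$, the function
$$g(x):=-3\varepsilon\,(\psi*\psi)(\Pi x-u)$$
is an $M$-ridge mixture, since $12C_1d\varepsilon/R\le M$. It has its minimum $-3\varepsilon$ at $u$, and it vanishes unless $\|\Pi x-u\|\le R/4$.

By a volume argument, there are at least $2^d$ choices of $u$ with pairwise distances above $R/2$. The corresponding wells are disjoint. The argument leading to (5) gives $N+1\ge2^{d-1}$.

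For the second bound, take $T'=U[-10\eta\mathbf e,10\eta\mathbf e]$ in step iii of the proof of Theorem 6. The resulting well is a single $M$-Lipschitz ridge function, and (7) still holds. ∎

## 3 Examples

### 3.1 An unknown linear map followed by a Lipschitz function

Let $g(x)=h(Ax)$, where $h\in C^1$ is $1$-Lipschitz. The gradients lie in the ellipsoid $T=A^TB_1$, and $\|x\|_T=\|Ax\|$.

**Corollary 10 (Ellipsoids).** *With $\Lambda:=\log\det(I+A^TA/\eta^2)$, one has $\frac12\Lambda\le D(\eta)\le\frac52\Lambda+\log2$.*

*Proof.* Let $X:=\|Az\|^2/\eta^2$, and let $a_i$ be the eigenvalues of $A^TA/\eta^2$. Since $\mathbb Ee^{-X/2}=e^{-\Lambda/2}$, one has $\Pr(X\le\lambda^2)\le e^{(\lambda^2-\Lambda)/2}$. This gives the lower bound.

Under the probability measure with density $e^{(\Lambda-X)/2}\le e^{\Lambda/2}$ relative to the law of $z$, the mean of $X$ is $\sum_ia_i/(1+a_i)\le\Lambda$. Markov's inequality gives $\Pr(X\le2\Lambda)\ge\frac12e^{-\Lambda/2}$. Take $\lambda^2=2\Lambda$. ∎

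The choice $A=MI$ recovers the classical complexity $K^{\Theta(n)}$, so a bound on $\|\nabla g\|$ alone does not make the problem tractable. If $A/M$ is an orthogonal projection of rank $d$, the complexity is $K^{\Theta(d)}$. For singular values $Mi^{-\beta}$ with fixed $\beta>1/2$, one has $D=O_\beta(K^{1/\beta})$ in every dimension, although $A$ has full rank.

### 3.2 Gradients in an unknown polytope

Suppose $\nabla g$ takes values in the convex hull of $m$ unknown vectors of norm at most $M$. This holds for any nested composition of log-sum-exp maxima and minima of $m$ affine functions with such slopes. The symmetrized hull has Gaussian width at most $M\sqrt{2\log(2m)}$. By (8), Algorithm 1 needs $(2m)^{O(K^2)}$ rounds. For fixed $K$ this is polynomial in $m$ and independent of $n$.

### 3.3 Running time on Rastrigin-type functions

Theorem 9 counts evaluations only. Algorithm 1 uses $(1+LR/M)^2\exp(O(K^2))$ evaluations on the same class, with $O(n)$ arithmetic operations each. For the running time, the exponent $K^2$ is optimal under the randomized gap exponential time hypothesis [25, 26]. The hypothesis states that, for some $\gamma>0$, no bounded-error algorithm with time $2^{o(n)}$ distinguishes satisfiable 3-CNF formulas in $n$ variables from those in which every assignment violates at least a fraction $\gamma$ of the clauses.

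**Proposition 11 (Running time).** *Under this hypothesis, no algorithm finds an $\varepsilon$-minimizer of every explicitly given convex quadratic plus finite cosine sum in time $2^{o(K^2)}$ times a polynomial in the input size.*

*Proof.* Set variable $i$ to true with probability $(1+\cos x_i)/2$, independently. Let $g(x)$ be the expected fraction of violated clauses. It is an average of products of at most three factors $(1\pm\cos x_i)/2$ in distinct variables. Hence it is a cosine sum with $\sum_j|a_j|\le1$ and $\|s_j\|\le\sqrt3=:M$.

Let $f(x):=\gamma\|x\|^2/(40n)+g(x)$. By periodicity of $g$, a global minimizer lies in $[-\pi,\pi]^n$, so one may take $R=\pi\sqrt n$. A satisfiable formula has $f^*\le\gamma/4$, while a formula of the second kind has $f^*\ge\gamma$. A $(\gamma/4)$-minimizer distinguishes the two cases, and $K^2=48\pi^2n/\gamma^2$. ∎

## 4 Discussion and Future Work

The results confirm the proposal of [1] that non-local gradients are useful for global optimization, and they quantify the benefit. For every symmetric convex range of the disturbance gradients, the optimal exponent is $D$ up to absolute constants, and a single method attains it. When $D$ and $LR/M$ are bounded, a bounded number of non-local gradients suffices. Function values then cost $\Omega(n)$, and gradients near the search region cost $\exp(\Omega(n))$.

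At the usual scale of the Rastrigin function, $M$ has order $n$ and $R$ has order $\sqrt n$. For accuracy $\delta n$ with fixed $\delta>0$, Theorem 9 gives the complexity $\exp(\Theta(\sqrt n))$ for the entire class of ridge mixtures. Sampling within $B_{2R}$ requires $\exp(\Omega(n))$ evaluations.

These are worst-case statements. They assume exact evaluations, and they assume that the model holds far from the minimizer. The constants in the exponents are large, and no numerical performance is claimed. The Newton step and line search of [1] are not analyzed. Future work could address

- the sharp constant in the exponent of Theorem 1;
- the complexity for a prescribed finite number of cosines, which the lower bounds of Theorem 9 do not cover;
- the optimal sampling radius when the Hessian is unknown;
- one algorithm that combines the evaluation count of Theorem 9 with the running time of Algorithm 1.

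## References

[1] N. Müller. A principle for global optimization with gradients. arXiv:2308.09556, 2023.

[2] A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley, 1983.

[3] Z. Wang, F. Hutter, M. Zoghi, D. Matheson, N. de Freitas. Bayesian optimization in a billion dimensions via random embeddings. *J. Artif. Intell. Res.*, 2016.

[4] C. Cartis, E. Massart, A. Otemissov. Global optimization using random embeddings. *Math. Program.*, 2023.

[5] C. Cartis, X. Liang, E. Massart, A. Otemissov. Learning the subspace of variation for global optimization of functions with low effective dimension. arXiv:2401.17825, 2024.

[6] P. Constantine, E. Dow, Q. Wang. Active subspace methods in theory and practice. *SIAM J. Sci. Comput.*, 2014.

[7] R. Eldan. Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations. *Geom. Funct. Anal.*, 2018.

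[8] A. van der Vaart, H. van Zanten. Rates of contraction of posterior distributions based on Gaussian process priors. *Ann. Statist.*, 2008.

[9] J. Kuelbs, W. Li. Metric entropy and the small ball problem for Gaussian measures. *J. Funct. Anal.*, 1993.

[10] A. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inform. Theory*, 1993.

[11] M. Fornasier, K. Schnass, J. Vybíral. Learning functions of few arbitrary linear parameters in high dimensions. *Found. Comput. Math.*, 2012.

[12] S. Mayer, T. Ullrich, J. Vybíral. Entropy and sampling numbers of classes of ridge functions. *Constr. Approx.*, 2015.

[13] F. Voigtlaender. $L^p$ sampling numbers for the Fourier-analytic Barron space. arXiv:2208.07605, 2022.

[14] A. De, E. Mossel, J. Neeman. Robust testing of low dimensional functions. *STOC*, 2021.

[15] R. McLachlan, G. Quispel, N. Robidoux. Geometric integration using discrete gradients. *Phil. Trans. R. Soc. A*, 1999.

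[16] M. Sundararajan, A. Taly, Q. Yan. Axiomatic attribution for deep networks. *ICML*, 2017.

[17] Z. Qi, S. Khorram, F. Li. Visualizing deep networks by optimizing with integrated gradients. *AAAI*, 2020.

[18] Q. Zhang, Z. Deng, Z. Chen, H. Hu, Y. Yang. Stochastic continuous submodular maximization: boosting via non-oblivious function. *ICML*, 2022.

[19] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

[20] J. Duchi, S. Shalev-Shwartz, Y. Singer, A. Tewari. Composite objective mirror descent. *COLT*, 2010.

[21] T. W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.*, 1955.

[22] M. Ledoux. *The Concentration of Measure Phenomenon.* AMS, 2001.

[23] K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, Cambridge University Press, 1997.

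[24] G. Lugosi, S. Mendelson. Mean estimation and regression under heavy-tailed distributions: a survey. *Found. Comput. Math.*, 2019.

[25] I. Dinur. Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. ECCC TR16-128, 2016.

[26] P. Manurangsi, P. Raghavendra. A birthday repetition theorem and complexity of approximating dense CSPs. *ICALP*, 2017.
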